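# Counting the cones of a conic formulation using arithmetic complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many three-dimensional cones (second-order, power or exponential) are needed to write a convex function or set exactly in conic form, when linear constraints with arbitrary real coefficients are free.

Locally, this number measures arithmetic complexity. For a function with positive definite Hessian, the least number of second-order cones needed on some box agrees, within absolute constant factors, with the least number of squarings in a nonsingular system of equations defining the function near some point.

The equivalence becomes global for small perturbations of the Euclidean ball. If a form $f$ of fixed even degree $d\ge4$ in $n$ variables requires $M$ multiplications, then the body $\{\|x\|^d+\epsilon f(x)\le1\}$ requires $\Theta(n+M)$ cones for all sufficiently small $\epsilon>0$. The exponent of matrix multiplication and Valiant's conjecture over the reals can therefore both be expressed by counting cones.

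Finally, we prove that the $mn$ power cones used by Chares and Glineur for the location problem with $m$ facilities in $\mathbb R^n$ are all necessary when $n\ge2$, the exponents are irrational and no two facilities share a coordinate.

**Keywords:** conic reformulation, extension complexity, power cone, arithmetic circuits, matrix multiplication, location problems.

## 1 Introduction

A convex optimization problem becomes accessible to conic interior-point solvers once it is written as

$$\min\ c^Ty\quad\text{s.t.}\quad Ay+b\in K,$$

where $K$ is a product of cones with known self-concordant barriers. The smallest nonlinear factors in common use are the power cones and the exponential cone,

$$K_\alpha=\{z\in\mathbb R_+^2\times\mathbb R: z_1^\alpha z_2^{1-\alpha}\ge|z_3|\},\qquad K_{\exp}=\operatorname{cl}\{z: z_2>0,\ z_1\ge z_2e^{z_3/z_2}\},$$

with $0<\alpha<1$. The cone $K_{1/2}$ is the (rotated) second-order cone. The number of factors enters both the barrier parameter and the dimension of the Newton systems.

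Chares and Glineur [6] minimize the objective of the location problem with mixed norms,

$$g(x)=\sum_{i=1}^m c_i\|x-B_i\|_{p_i},\qquad x\in\mathbb R^n,\quad c_i>0, \tag{1}$$

by giving each of its $mn$ powers a cone of its own. They identify the size of this formulation as the main weakness of their method, and they propose the same kind of decomposition for other convex problems. This raises two questions. Are $mn$ cones necessary? And how, in general, is the number of cones related to the number of nonlinear operations in the function?

No relation is apparent in either direction. A short formula may multiply and subtract freely, so its intermediate results need not be convex. A conic formulation contains a minimization, so it is not a recipe for evaluation. We nevertheless prove the following.

- For functions with positive definite Hessian, the local number of second-order cones and the length of a defining quadratic system agree within absolute constants (Theorem 4.4).
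- For sufficiently small perturbations of the Euclidean ball by a form of fixed even degree, the number of cones needed for the whole body is proportional to the dimension plus the multiplicative complexity of the form (Theorem 4.5).
- For any closed convex set with interior, a formulation with $N$ cones yields a program with $O(d^6N+d^8)$ multiplications for each irreducible polynomial of degree $d$ vanishing on an open piece of the boundary (Theorem 4.6).

Section 5 draws consequences for matrix multiplication, the permanent and the objective (1).

## 2 Conic formulations and systems of equations

### 2.1 Related previous work on conic formulations

Conic formulations are usually assembled from convexity-preserving rules [1], and small ones have been sought for particular sets such as generalized power cones [2]. Yannakakis [20] and Gouveia, Parrilo and Thomas [9] showed that formulations correspond to factorizations of a slack function. Lemma 3.1 is the easy direction of that correspondence.

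Helton and Nie [10] obtained semidefinite formulations of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer [17] proved that second-order cones suffice. His work is the closest predecessor of Section 3, and the shape of our decomposition, a sum of squared differences with positive coefficients, is his. It gives no bound on the size. We add a construction of linear size and a matching converse. A gate-by-gate treatment of Bregman divergences, for univariate circuits with nonnegative constants, appears in [13].

On the negative side, the cone of $3\times3$ positive semidefinite matrices has no second-order formulation [7]; see [16] for more general obstructions. Fawzi and Safey El Din [8] use optimality conditions to bound the algebraic degree of a set with a small semidefinite formulation. We also start from optimality conditions, but obtain bounds that remain informative in constant degree.

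Two earlier links with arithmetic circuits are relevant. Hrubeš [11] showed that a small multiple of an easily computed polynomial, added to a fixed positive one, gives a polynomial with a small monotone circuit. Theorem 4.5 is a convex counterpart of this idea. Oliveira [14] derived from Valiant's conjecture lower bounds for descriptions of hyperbolicity cones by matrix inequalities without auxiliary variables. Our bounds allow such variables.

### 2.2 Three measures of size

A *formulation of size $N$* of a set $S\subseteq\mathbb R^n$ is a description

$$S=\{x:\ \exists\,\xi,\ (x,\xi)\in P,\ A_k(x,\xi)\in K_k,\ k=1,\dots,N\},$$

where $P$ is a polyhedron, the $A_k$ are affine, and each $K_k$ is a power cone or the exponential cone. It is *second-order* if every $K_k$ equals $K_{1/2}$. A formulation of a function $f:X\to\mathbb R$ is one of its epigraph. Domains $X$ are convex with nonempty interior, and boxes are compact with nonempty interior.

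The *multiplicative complexity* $M(f)$ of a real polynomial is the least number of multiplications in a division-free straight-line program computing it, affine combinations with real coefficients being free [5].

The third measure allows implicit definitions. A *system of length $L$* for $f$ at $x_0$ consists of $L$ equations

$$w_l(z)=\varphi_l(u_l(z)),\qquad z=(x,\xi)\in\mathbb R^n\times\mathbb R^L, \tag{2}$$

and a solution $z_0=(x_0,\xi_0)$, with the following properties.

- The functions $u_l,w_l$ are affine, and $\varphi_l(u)$ is $u^2$, $e^u$ or $u^\alpha$. In the last case $u_l(z_0)>0$.
- The Jacobian with respect to $\xi$ is nonsingular at $z_0$, so that (2) has a local analytic solution $z(x)$.
- We have $f(x)=\tau(z(x))$ near $x_0$ for some affine function $\tau$.

The system is *quadratic* if every $\varphi_l$ is the square.

Additional affine equations cost nothing, since each can be used to eliminate an unknown. An equation $ab=c$ between affine functions costs two squares: with a new unknown $v$, it becomes $v=((a+b)/2)^2$ and $v-c=((a-b)/2)^2$. Both operations preserve nonsingularity. In particular, a polynomial $f$ has a quadratic system of length $2M(f)$ at every point.

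We will use one identity repeatedly. For an affine function $u$ of $z$, let $u'$ denote its linear part, and write $u(x)=u(z(x))$ and $\Delta u=u(x)-u(y)$. For $y$ near $x_0$, the linear form $h\mapsto\tau'h-\nabla f(y)^Th_x$ vanishes on the tangent space $z'(y)\mathbb R^n$. This space is the common kernel of the independent forms $w_l'-\varphi_l'(u_l(y))u_l'$. The first form is therefore a combination of these, with analytic coefficients $\lambda_l(y)$. Evaluating at $h=z(x)-z(y)$, we find that the Bregman divergence

$$D(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$$

satisfies

$$D(x,y)=\sum_{l=1}^L\lambda_l(y)\big[\varphi_l(u_l(x))-\varphi_l(u_l(y))-\varphi_l'(u_l(y))\Delta u_l\big]. \tag{3}$$

Comparing second-order terms gives

$$\nabla^2f=\sum_{l=1}^L\lambda_l\,\varphi_l''(u_l)\,\nabla u_l\nabla u_l^T. \tag{4}$$

In particular, $L\ge n$ whenever $\nabla^2f(x_0)\succ0$.

## 3 A conic formulation built from a quadratic system

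For a quadratic system, (3) reads

$$D(x,y)=\sum_{l=1}^L\lambda_l(y)(\Delta u_l)^2. \tag{5}$$

We first show that such an expression gives a formulation when its coefficients are nonnegative. We then remove the negative coefficients with a constant number of extra terms per equation.

### 3.1 From a decomposition to a formulation

**Lemma 3.1.** *Let $f$ be differentiable near a box $X$. Suppose that*

$$D(x,y)=\sum_{k=1}^Na_k(x)\,b_k(y)\,(v_k(x)-v_k(y))^2\qquad(x,y\in X)$$

*for some functions $a_k\ge0$, $b_k\ge0$ and $v_k$. Then $f$ has a second-order formulation of size $N$ on $X$.*

*Proof.* The $k$th term equals $\langle U_k(x),V_k(y)\rangle$, where

$$U_k=a_k\,(v_k^2,\,1,\,v_k)\in K_{1/2},\qquad V_k=b_k\,(1,\,v_k^2,\,-2v_k)\in K_{1/2}^*.$$

Consider the constraints $x\in X$, $s\ge0$, $\xi_k\in K_{1/2}$ and

$$t-f(y)-\nabla f(y)^T(x-y)=s+\sum_k\langle\xi_k,V_k(y)\rangle\qquad\text{for all }y\in X.$$

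These equations are affine in $(x,t,s,\xi)$, so finitely many of them imply the rest. If the constraints hold, the choice $y=x$ gives $t\ge f(x)$. Conversely, if $x\in X$ and $t\ge f(x)$, they hold with $s=t-f(x)$ and $\xi_k=U_k(x)$. $\square$

### 3.2 A decomposition with $n+4L$ terms

Take a quadratic system for $f$ at $x_0$, and assume $\nabla^2f(x_0)\succ0$. Put $\bar u_l=u_l(x_0)$, and replace $u_l$ by $u_l-\bar u_l$ and $w_l$ by $w_l-2\bar u_lu_l+\bar u_l^2$. The equations are unchanged, and now $u_l(x_0)=0$. The tangent space at $z_0$ is then the common kernel of the $w_l'$.

By (4), the quadratic form $\sum_l\lambda_l(x_0)(u_l'h)^2$ is positive definite on this kernel. By Finsler's lemma, adding a large multiple of $\sum_l(w_l'h)^2$ makes it positive definite everywhere. We can thus choose $\rho>0$ large, and then $\eta>0$ small, so that

$$Q(h)=\sum_l(\lambda_l(x_0)-3\eta)(u_l'h)^2+\rho\sum_l(w_l'h)^2$$

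is positive definite on $\mathbb R^{n+L}$. It is then a sum of $n+L$ squares of linear forms. Hence $Q(z(x)-z(y))$ is a sum of $n+L$ terms of the kind required in Lemma 3.1.

Since $\Delta w_l=(u_l(x)+u_l(y))\Delta u_l$, identity (5) becomes

$$D(x,y)=Q(z(x)-z(y))+\sum_l\gamma_l(x,y)(\Delta u_l)^2,$$

where

$$\gamma_l(x,y)=3\eta+\lambda_l(y)-\lambda_l(x_0)-\rho\,(u_l(x)+u_l(y))^2.$$

Expanding the right-hand side below shows that

$$\begin{aligned}\gamma_l(x,y)={}&\big[1+u_l(x)\big]\big[\eta-2\rho u_l(y)\big]+\big[\eta-\eta u_l(x)-\rho u_l(x)^2\big]\\&+\big[\eta+\lambda_l(y)-\lambda_l(x_0)+2\rho u_l(y)-\rho u_l(y)^2\big].\end{aligned}$$

Each bracket depends on only one of $x,y$ and is positive at $x_0$, hence on a small box around $x_0$. This supplies $3L$ further admissible terms, and Lemma 3.1 gives the following.

**Proposition 3.2.** *If $f$ has a quadratic system of length $L$ at $x_0$ and $\nabla^2f(x_0)\succ0$, then $f$ has a second-order formulation of size at most $n+4L\le5L$ on some box centered at $x_0$.*

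This formulation uses only $2n+1$ linear inequalities.

## 4 Proof of the equivalence

We now go in the other direction. Let $f$ have a formulation of size $N$ on $X$. Writing $\zeta=(t,\xi)$, we have

$$f(x)=\min\{t:\ (x,\zeta)\in P,\ A_k(x,\zeta)\in K_k,\ k=1,\dots,N\}. \tag{6}$$

The optimality conditions of (6) are short, but they may be singular for every $x$. The main task is to make them nonsingular without making them longer.

### 4.1 Removing degeneracy

Let $\mathcal F$ be the set of feasible pairs $(x,\zeta)$. If $A_k(\mathcal F)$ misses the interior of $K_k$, it lies in a proper face. That face has dimension at most two and is polyhedral, so we absorb the constraint into $P$. For the remaining cones, $A_k(\operatorname{ri}\mathcal F)\subseteq\operatorname{int}K_k$. Moreover, $\operatorname{ri}\mathcal F$ projects onto $\operatorname{int}X$ [15, Section 6]. Thus (6) satisfies Slater's condition for every $x\in\operatorname{int}X$, and multipliers exist at each optimal solution.

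Call a boundary point of $K_\alpha$ *curved* if $z_1,z_2>0$, and one of $K_{\exp}$ curved if $z_2>0$. Near a curved point the cone is described by

$$G(a,b,c)=c-b\,\psi(a/b)\ge0,\qquad b>0,\quad\psi''>0.$$

For a power cone, $(a,b,c)=(z_1,z_2,\pm z_3)$ and $\psi(u)=-u^\alpha$. For the exponential cone, $(a,b,c)=(z_3,z_2,z_1)$ and $\psi(u)=e^u$. We write $G_k,a_k,b_k,c_k$ for the compositions with $A_k$. Derivatives in this subsection and the next are taken with respect to $\zeta$.

At a boundary point that is not curved, each nonzero coordinate can be moved in both directions without leaving the cone. Every normal vector there is consequently supported on the vanishing coordinates.

Let $\mathcal E$ be the countable set consisting of the affine functions defining $P$, the entries of the $A_k$, and the functions $\zeta_j-q$ with $q\in\mathbb Q$. A *pattern* consists of a set $I$ of cones, a sign for each power cone in $I$, and a finite set $E\subset\mathcal E$. Its equations, in the unknowns $(\zeta,\lambda,\nu)$, are

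$$G_k=0\ \ (k\in I),\qquad e=0\ \ (e\in E),\qquad\nabla t=\sum_{k\in I}\lambda_k\nabla G_k+\sum_{e\in E}\nu_e\nabla e. \tag{7}$$

**Lemma 4.1.** *For every $x\in\operatorname{int}X$, there is a pattern for which (7) has a solution with nonsingular Jacobian and $t=f(x)$.*

*Proof.* Take an optimal $\zeta$. By the description of the normal vectors, (7) holds with $\lambda\ge0$, where $I$ indexes the curved points $A_k(x,\zeta)$ and $E$ consists of the active linear constraints and the vanishing entries of the $A_k$.

Reduce $E$ so that its gradients form a basis of their span. Then apply Carathéodory's theorem for cones modulo this span. This reduces $I$ so that all $\lambda_k$ are positive and the gradients on the right of (7) are linearly independent.

Consider the subspace

$$W=\{h:\ e'h=0\ (e\in E),\quad A_k'h\in\mathbb R\,A_k(x,\zeta)\ (k\in I)\}.$$

A small step $h\in W$ multiplies each $A_k$, $k\in I$, by a positive number. Since $G$ is positively homogeneous of degree one, the step preserves $G_k=0$ and the gradient $\nabla G_k$. It therefore preserves (7). All constraint gradients are orthogonal to $W$, so $t$ is preserved too. The discarded constraints of (6) no longer matter.

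Choose a set $J$ of coordinates such that $h\mapsto h_J$ is an isomorphism from $W$ onto $\mathbb R^J$. Take a small step in $W$ that makes $\zeta_J$ rational, and add to $E$ the equations fixing $\zeta_J$, with zero multipliers. The constraint gradients remain independent.

With $u_k=a_k/b_k$, the Hessian of the Lagrangian is the form

$$h\mapsto\sum_{k\in I}\lambda_k\frac{\psi_k''(u_k)}{b_k}\,(a_k'h-u_kb_k'h)^2\ \ge0.$$

Suppose that it vanishes at some $h$ orthogonal to all constraint gradients. Then $a_k'h=u_kb_k'h$, and $\nabla G_k^Th=0$ gives $c_k'h=\psi_k(u_k)b_k'h$. Thus $A_k'h$ is a multiple of $A_k(x,\zeta)$, and $h\in W$. As $h_J=0$, we get $h=0$.

The constraint gradients are independent, and the Hessian is positive definite on their common kernel. These two conditions make the Jacobian of (7) nonsingular. $\square$

### 4.2 Estimating the length of the optimality system

Fix $k\in I$ and drop the index. Introduce unknowns $u,w,v_1,v_2$ by the equations

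$$\begin{array}{lllll}bu=a,&w=e^u,&v_1=\lambda w,&v_2=uv_1&\text{for }K_{\exp},\\ bu=a,&w=u^\alpha,&v_1=\lambda w,&uv_2=v_1&\text{for }K_\alpha.\end{array}$$

Each equation determines its unknown nonsingularly. The constraint $G=0$ becomes $c=\pm bw$. In the two cases, $\lambda\nabla G$ equals respectively

$$\lambda c'-v_1a'-(v_1-v_2)b'\qquad\text{and}\qquad\lambda c'+\alpha v_2a'+(1-\alpha)v_1b'.$$

All remaining equations of (7) are therefore affine. Each cone costs four products and one further equation, for a length of nine. When $\alpha=1/2$, the further equation is $u=w^2$.

It remains to find one system that is valid on an open set. There are countably many patterns. By the implicit function theorem, the nonsingular solutions of each are covered by countably many analytic branches, defined near closed balls in $x$. Since $f$ is continuous on $\operatorname{int}X$, the points of such a ball where the branch has $t=f(x)$ form a relatively closed subset of $\operatorname{int}X$. By Lemma 4.1 these sets cover $\operatorname{int}X$, and by Baire's theorem their interiors have dense union. We have proved:

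**Proposition 4.2.** *If $f$ has a formulation of size $N$ on $X$, then it has a system of length at most $9N$ at each point of a dense open subset of $X$. Each cone other than $K_{1/2}$ contributes at most one nonquadratic equation, of its own type, and there are no other nonquadratic equations.*

### 4.3 Estimating the number of multiplications

The next recursion is of the kind used by Strassen [18] to eliminate divisions.

**Lemma 4.3.** *If $f$ has a system of length $L$ at $x_0$, then the homogeneous Taylor components of $f(x_0+h)$ of degree at most $d$ can all be computed with at most $d^2L/2$ multiplications.*

*Proof.* Denote components of degree $j$ by a superscript $[j]$. Consider one equation $w=\varphi(u)$, and let $j\ge2$. For the square, the exponential and the power, the quantity $w^{[j]}-\varphi'(u^{[0]})u^{[j]}$ equals respectively

$$\sum_{0<i<j}u^{[i]}u^{[j-i]},\qquad\frac1j\sum_{0<i<j}i\,u^{[i]}w^{[j-i]},\qquad\frac1{j\,u^{[0]}}\sum_{0<i<j}(\alpha i-j+i)\,u^{[i]}w^{[j-i]}.$$

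The last two formulas follow from $\theta w=w\,\theta u$ and $u\,\theta w=\alpha w\,\theta u$, where $\theta=\sum_ih_i\,\partial/\partial h_i$. Each sum takes $j-1$ multiplications of lower-order components.

Together, these $L$ quantities form the product of the constant nonsingular Jacobian with $\xi^{[j]}$. Recovering $\xi^{[j]}$, and then $f^{[j]}$, is a linear operation and is free. The components of degree at most one are also free. The total is $Ld(d-1)/2$. $\square$

### 4.4 The main theorems

**Theorem 4.4.** *Let $f$ be twice continuously differentiable, with positive definite Hessian, on an open convex set $U$. Let $\sigma$ be the least size of a second-order formulation of $f$ on some box in $U$. Let $\ell$ be the least length of a quadratic system for $f$ at some point of $U$. If either number is finite, then so is the other, and*

$$\ell/9\le\sigma\le5\ell.$$

*If $f$ is moreover a polynomial of degree $d$, then $10M(f)$ second-order cones suffice on some box around each point of $U$. Every formulation on any box in $U$, even with power and exponential cones, has size at least $2M(f)/(9d^2)$.*

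*Proof.* The first statement combines Propositions 3.2 and 4.2. For a polynomial, the upper bound is Proposition 3.2 with $L=2M(f)$. The lower bound follows from Proposition 4.2 and Lemma 4.3, because $f$ equals its Taylor polynomial of degree $d$. $\square$

We turn to entire convex bodies. For a form $f$ of even degree $d$ in $n$ variables, put

$$C_\epsilon(f)=\{x\in\mathbb R^n:\ \|x\|_2^d+\epsilon f(x)\le1\}.$$

**Theorem 4.5.** *Let $f$ be a nonzero form of even degree $d\ge4$.*

*(a) For all sufficiently small $\epsilon>0$, the set $C_\epsilon(f)$ is compact and convex, and has a second-order formulation of size at most $20(n+M(f))$.*

*(b) For any $\epsilon>0$ such that $C_\epsilon(f)$ is compact and convex, every formulation of it has size at least $(n+M(f))/(6d^2)-1$.*

*Proof.* (a) The function

$$F(x,s)=\|x\|_2^2+2s^2-s^2(1-f(x))^{2/d}$$

is analytic near the origin, where its Hessian is $2I$. We build a quadratic system for it there. We use $n$ equations for $\|x\|_2^2$ and $2M(f)$ for $f$. By binary powering, at most $3\log_2(d/2)$ equations express $v^{d/2}=1-f$, which is nonsingular at $v=1$. Three more give $s^2$ and $s^2v$. Since $d\le2^{M(f)}$, the length is at most $n+5M(f)$.

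By Proposition 3.2, $F$ has a second-order formulation of size at most $5n+20M(f)+1$ on some box $[-\delta,\delta]^{n+1}$, on which we may assume $f<1$. For fixed $0<s\le\delta/2$ and $x\in[-2,2]^n$,

$$F(sx,s)\le2s^2\iff\|x\|_2^d+s^df(x)\le1.$$

When $\epsilon=s^d$ is small, $C_\epsilon(f)$ lies in $[-2,2]^n$. We have thus obtained a formulation of the whole set, which is in particular convex.

(b) Take a formulation of size $N$ and put $H=\|x\|_2^d+\epsilon f$. Multiply all constant terms of the formulation by a new variable $t\ge0$. The result describes the epigraph of the gauge $H^{1/d}$; when $t=0$, compactness forces $x=0$. Adding the constraint $(t',1,t)\in K_{1/d}$ gives a formulation of $H$ of size $N+1$. Proposition 4.2 and Lemma 4.3 yield $M(H)\le\frac92d^2(N+1)$.

Let $\bar x$ minimize $H$ on the unit sphere. Then $H(\bar x)>0$, and $H-H(\bar x)\|x\|_2^d$ has a global minimum at $\bar x$. Hence $\nabla^2H\succ0$ near $\bar x$, and (4) gives $n\le9(N+1)$. As $M(f)\le M(H)+n+d/2$, we conclude that

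$$n+M(f)\le\left(\tfrac92d^2+18\right)(N+1)+d/2\le6d^2(N+1).\qquad\square$$

A lower bound holds without any curvature or smallness assumption. Its proof uses Kaltofen's method [12] of recovering a polynomial from a root.

**Theorem 4.6.** *Let $S$ be a closed convex set with nonempty interior and a formulation of size $N$. If an irreducible real polynomial $h$ of degree $d$ vanishes on a nonempty relatively open subset of $\partial S$, then $M(h)=O(d^6N+d^8)$.*

*Proof.* At a point of that subset, choose a direction pointing into $\operatorname{int}S$ on which the leading form of $h$ is nonzero. Take coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ with this direction as the $y$-axis, and scale $h$ to be monic of degree $d$ in $y$.

Locally, $\partial S$ is the graph of $f(x)=\min\{y:(x,y)\in S\}$, which has a formulation of size $N$ on a box. By Proposition 4.2, after a translation, $f$ has a system of length at most $9N$ at the origin, and $h(x,f(x))=0$ nearby.

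The polynomial $H(s,y)=h(sx,y)$ is irreducible in $\mathbb R(x,s)[y]$. Indeed, by Gauss's lemma its monic factors would have polynomial coefficients, and setting $s=1$ would factor $h$. Now seek

$$G(s,y)=y^d+\sum_{i\le d,\ j<d}g_{ij}s^iy^j,\qquad g_{ij}\in\mathbb R(x),$$

such that $G(s,f(sx))\equiv0\pmod{s^{2d^2+1}}$. One solution is $G=H$. For any solution, the resultant of $G$ and $H$ in $y$ has degree at most $2d^2$ in $s$ and is divisible by $s^{2d^2+1}$. It therefore vanishes, and irreducibility gives $G=H$.

The $g_{ij}$ are thus the unique solution of a linear system with $O(d^2)$ equations and unknowns. By Lemma 4.3 and truncated multiplication of series, its entries take $O(d^4N+d^5)$ multiplications. Solving it and evaluating $h=G(1,y)$ take $O(d^6)$ multiplications and divisions. By Strassen's theorem [18], divisions can be removed from a program for a real polynomial of degree $d$ at the cost of a factor $d^2$. $\square$

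## 5 Applications

### 5.1 Comparison with matrix multiplication and the permanent

Let $R(r)$ be the real tensor rank of $r\times r$ matrix multiplication. Then $r^2\le R(r)=r^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication [5].

**Corollary 5.1.** *For $r\ge3$ and all sufficiently small $\epsilon>0$ (depending on $r$), the least size of a formulation of*

$$\{X=X^T\in\mathbb R^{r\times r}:\ (\operatorname{tr}X^2)^2+\epsilon\operatorname{tr}X^4\le1\} \tag{8}$$

*is $\Theta(R(r))$, with absolute constants. The same holds for second-order formulations.*

*Proof.* The set is $C_\epsilon(f)$ for $f=\operatorname{tr}X^4$, in orthonormal coordinates. Clearly $M(f)\le R(r)+r^2$. By Theorem 4.5, it remains to show that $R(r)=O(M(f))$.

Take a quadratic system for $f$ of length $L=2M(f)$ at the identity. By (5),

$$D(y,x)-D(x,y)=\sum_l(\lambda_l(x)-\lambda_l(y))(\Delta u_l)^2.$$

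Set $y=I$ and $x=I+H$. The terms of degree three give

$$4\operatorname{tr}H^3=\sum_l\langle\nabla\lambda_l,H\rangle\langle\nabla u_l,H\rangle^2.$$

Let $q=\lfloor r/3\rfloor$ and substitute, with $q\times q$ blocks and zero padding,

$$H=\begin{pmatrix}0&A&C^T\\A^T&0&B\\C&B^T&0\end{pmatrix}.$$

The left side becomes $24\operatorname{tr}(ABC)$. The part of each summand on the right that is trilinear in $A,B,C$ has rank at most three. Hence $R(q)\le3L$. Since $r\le5q$, block multiplication gives $R(r)\le125R(q)$. $\square$

By comparison, (8) has a semidefinite formulation of total order $4r+2$, obtained by writing $Y\succeq X^2$, $Z\succeq Y^2$ and $(\operatorname{tr}Y)^2\le1-\epsilon\operatorname{tr}Z$ as Schur complements. For these bodies, the exponent of the cost of replacing semidefinite constraints by three-dimensional cones is exactly $\omega$.

Valiant's conjecture $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$ says that the $r\times r$ permanent $\operatorname{per}_r$ cannot be computed with polynomially many arithmetic operations [19].

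**Corollary 5.2.** *We have $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$ if and only if there are numbers $\epsilon_r>0$, for even $r\ge4$, such that the sets $C_{\epsilon_r}(\operatorname{per}_r)$ are compact and have formulations of size polynomial in $r$.*

*Proof.* By Theorem 4.5 with $n=r^2$ and $d=r$, the condition holds exactly when $M(\operatorname{per}_r)$ is polynomially bounded for even $r$. Odd orders follow by restriction. Finally, a program with $M$ multiplications can be executed with $O((n+M)^2)$ operations in total. $\square$

For semidefinite formulations, the lower bound holds up to a limit. The proof uses partial minimization of a barrier, a device suggested in [6] for a different purpose.

**Proposition 5.3.** *Suppose that the epigraph of a polynomial $f$ of degree $d$ on $X$ is the projection of a set defined by affine equations and a matrix inequality $A(x,\zeta)\succeq0$ of order $q$. Then $f$ is a coefficientwise limit of polynomials of degree at most $d$ and multiplicative complexity at most $d^2R(q)$.*

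*Proof.* Restrict $A$ to the minimal face containing its feasible values, and eliminate the affine equations. As in Section 4.1, $A\succ0$ is then feasible for each $x\in\operatorname{int}X$. The objective becomes an affine function $\tau(x,\zeta)$.

For $\mu>0$, let $f_\mu(x)$ be the value of $\tau$ at the unique minimizer over $\zeta$ of

$$\tau+\mu\left(\|\zeta\|_2^2-\log\det A\right).$$

The term in parentheses is bounded below for fixed $x$. Comparison with nearly optimal strictly feasible points shows that $f_\mu(x)\to f(x)$ as $\mu\to0$.

With an unknown matrix $B$ satisfying $AB=I$, the stationarity conditions become affine. The Hessian of the minimized function is positive definite, so we obtain a nonsingular quadratic system for $f_\mu$ of length at most $2R(q)$. By Lemma 4.3, it suffices to find a point where all derivatives of $f_\mu-f$ up to order $d$ tend to zero.

Suppose that one such derivative $e_\mu$ tends to zero pointwise on a box. Let $Z$ be the set of points of the box where $\partial_je_\mu$ does not tend to zero. All these functions are semialgebraic in $(x,\mu)$. Hence $Z$ is semialgebraic, and limits as $\mu\to0$ exist in $[-\infty,\infty]$ [3]. So $Z$ is the union of the closed sets

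$$\{x:\ |\partial_je_\mu(x)|\ge1/k\ \text{ for all }0<\mu\le1/k\},\qquad k=1,2,\dots$$

By the mean value theorem, none of these has an interior point. By Baire's theorem, neither has $Z$. Being semialgebraic, $Z$ misses a smaller box. Induction over the derivatives finishes the proof. $\square$

The passage from a body to a polynomial in Theorem 4.5(b) adds only $O(d)$ to the order of a semidefinite formulation. The bodies of Corollary 5.2 therefore have no semidefinite formulations of polynomial order, provided that the permanent has superpolynomial approximative complexity in the sense of [4].

### 5.2 Comparison with Chares and Glineur's formulation

We return to (1). Assume that $n\ge2$, that every $p_i>1$ is irrational, and that $B_{1j},\dots,B_{mj}$ are distinct for each $j$. For $s\in\mathbb R^{m\times n}$ put $T_i(s)=\sum_js_{ij}$, and let $\Omega=\{s:T_i(s)>0\text{ for all }i\}$. Write $s_{ij}(x)=|x_j-B_{ij}|^{p_i}$.

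**Lemma 5.4.** *If $\Phi$ is analytic on $\mathbb R^n\times\Omega$ and $\Phi(x,s(x))=0$ on a nonempty open set, then $\Phi=0$.*

*Proof.* For a set $\mathcal T$ of index pairs, let $\Phi_{\mathcal T}$ result from substituting $s_{ij}(x)$ for $s_{ij}$ when $(i,j)\in\mathcal T$. The other $s_{ij}$ remain independent positive variables. This function is analytic over each open cell cut out by the distinct hyperplanes $x_j=B_{ij}$, $(i,j)\in\mathcal T$. When $\mathcal T$ contains all pairs, it vanishes over one cell.

Suppose that $\Phi_{\mathcal T}$ vanishes over a cell and that $\mathcal T\ne\emptyset$. Choose a relative interior point of a facet $x_j=B_{ij}$ of this cell, and put $\mathcal T'=\mathcal T\setminus\{(i,j)\}$. Near that point, $\Phi_{\mathcal T'}$ is analytic even at $s_{ij}=0$, because $n\ge2$ keeps $T_i$ positive.

Fix the other variables, and expand $\Phi_{\mathcal T'}$ as $\sum_{a,b}\gamma_{ab}e^as_{ij}^b$, where $e=\pm(x_j-B_{ij})$ is positive on the cell. The series vanishes when $s_{ij}=e^{p_i}$ and $e>0$ is small. The exponents $a+bp_i$ are distinct, so a nonzero term of least exponent would dominate as $e\to0$. Hence every $\gamma_{ab}$ is zero, and by analyticity $\Phi_{\mathcal T'}$ vanishes over a cell.

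Repeating this step until $\mathcal T$ is empty shows that $\Phi$ vanishes on an open subset of its connected domain. $\square$

We use the lemma to show that $g$ has $mn$ partial derivatives that are algebraically independent over $\mathbb R(x)$. Fix $x_0$ outside the hyperplanes $x_j=B_{ij}$. For $\theta\in\mathbb R^{m\times n}$ with positive entries, let

$$g_\theta(x)=\sum_ic_i\,T_i(\theta\circ s(x))^{1/p_i},$$

where $\circ$ is the entrywise product, so that $g_{\mathbf 1}=g$. Since $\partial_js_{ij}=p_is_{ij}/(x_j-B_{ij})$, each partial derivative has the form

$$\partial^\kappa g_\theta(x)=\Gamma_\kappa(x,\theta\circ s(x)).$$

Here $\Gamma_\kappa(x,s)$ is a polynomial in the $1/(x_j-B_{ij})$ with coefficients analytic on $\Omega$.

At $\theta=\mathbf 1$, the derivative of $g_\theta$ with respect to $\theta_{ij}$ is $(c_i/p_i)\,s_{ij}T_i^{1/p_i-1}$. These $mn$ expressions are linearly independent as functions of $s$, since different values of $i$ involve disjoint variables and each expression is homogeneous of positive degree. By Lemma 5.4 they remain independent as functions of $x$ near $x_0$. Some $mn$ of their Taylor coefficients at $x_0$, indexed by a set $\mathcal K$, therefore form a nonsingular matrix. This means that

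$$(x,s)\mapsto\big(x,(\Gamma_\kappa(x,s))_{\kappa\in\mathcal K}\big) \tag{9}$$

is a local diffeomorphism at $(x_0,s(x_0))$.

Suppose that a polynomial $\Pi$ vanishes at $(x,(\partial^\kappa g(x))_{\kappa\in\mathcal K})$ for all $x$ near $x_0$. After clearing denominators, Lemma 5.4 shows that $\Pi$ vanishes on the image of (9). That image has interior, so $\Pi=0$.

**Theorem 5.5.** *Let $n\ge2$, let every $p_i>1$ be irrational, and suppose that no two facilities agree in any coordinate. Every formulation of (1), on any convex set with nonempty interior, contains at least $mn$ cones that are exponential or have an irrational exponent. The least size of a formulation on $\mathbb R^n$ is exactly $mn$.*

*Proof.* Let $k$ be the number of such cones. By Proposition 4.2, $g$ has a system at some $x_0$ outside the hyperplanes in which all but at most $k$ equations are semialgebraic. These equations have independent gradients, so near $z_0$ they define a semialgebraic manifold of dimension at most $n+k$ containing $z(x)$.

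On solutions, $\varphi'(u)$ equals $2u$, $w$ or $\alpha w/u$. Implicit differentiation therefore expresses every derivative of $g$ as a rational function of $z(x)$, regular at $z_0$. The points $(x,(\partial^\kappa g(x))_{\kappa\in\mathcal K})$ thus lie in a semialgebraic subset of $\mathbb R^{n+mn}$ of dimension at most $n+k$. If $k<mn$, a nonzero polynomial vanishes on this set [3], contrary to what was just shown.

The bound is attained by the formulation of [6], namely $(y_{ij},\sum_ly_{il},x_j-B_{ij})\in K_{1/p_i}$ for all $i,j$, together with $t\ge\sum_{i,j}c_iy_{ij}$. $\square$

The hypotheses hold with probability one under the distribution of test problems used in [6].

Euclidean distances behave differently. Arrange the facilities at the leaves of a balanced binary tree, and let $\pi_v$ be the orthogonal projection onto the affine hull of the facilities below a node $v$. Impose $\rho_v\ge\|x-\pi_vx\|_2$ at the root, and

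$$\rho_w\ge\|(\rho_v,\ \pi_vx-\pi_wx)\|_2$$

for each child $w$ of $v$. By Pythagoras' theorem, the least feasible value at leaf $i$ is $\|x-B_i\|_2$, and these values are attained simultaneously. The constraint at $w$ takes at most as many second-order cones as the dimension of the hull at $v$. Level $j$ therefore takes at most $\min(2^jn,2m)$ cones. When all $p_i=2$, a formulation of size $O(n+m+m\log\min(m,n))$ results.

## 6 Concluding remarks

The rule of one cone per nonlinearity, which guided the formulation in [6], is correct up to constant factors in the settings of Theorems 4.4 and 4.5. The nonlinearities to be counted are those of the shortest computation, whether or not its intermediate results are convex. For the location problem under the hypotheses of Theorem 5.5, the rule is exact.

We have not estimated the width of the box in Proposition 3.2 or the threshold for $\epsilon$ in Theorem 4.5. Some restriction on the upper bounds is unavoidable: the $3\times3$ determinant is easy to compute, yet the cone it bounds has no second-order formulation [7]. Our measure also ignores the density and bit length of the linear constraints, so fewer cones need not mean a faster solver.

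Two questions remain open here. The first is whether the limit in Proposition 5.3 can be removed, for which a semidefinite version of Lemma 4.1 would suffice. The second is the least size of a formulation of (1) for rational exponents.
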